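# OPTIMAL VARIANCE REDUCTION PER GENERATION OF POPULATION MONTE CARLO FOR SMALL-NOISE GAUSSIAN INTEGRALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population Monte Carlo improves an importance function over successive generations. We determine, up to constants in the exponent, what each generation can achieve for $\mathbb E\exp\{\varepsilon^{-2}\Phi(\varepsilon W)\}$, where $W$ is a Brownian motion and $\Phi$ is an unknown path functional with bounded derivatives and smoothness $1+a$ for the uniform norm. The cost of a scheme is the larger of two worst-case quantities: the number of evaluations of $\Phi$ and its derivatives, and the relative second moment of the final importance weight. With $L=\varepsilon^{-2}$, the least cost after a fixed number $T$ of generations is $\exp\{\Theta(L^{1/(3+4(a+\cdots+a^T))})\}$. Mixtures of Girsanov drifts attain this order, and no other importance functions improve on it. A cost polynomial in $L$ is impossible if $a<1$. It takes about $\log L/(4\log\log L)$ generations if $a=1$, and about $\log\log L/\log a$ if $a>1$. The results extend to a class of Gaussian measures with polynomial small ball rates, and to diffusions with additive noise and smooth drift.

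**Mathematics Subject Classification.** 65C05, 60G15, 60F10, 65Y20.

*Keywords and phrases.* Adaptivity, importance sampling, lower bounds, metric entropy, mixtures, population Monte Carlo, rare events, variance reduction.

## 1. INTRODUCTION

Many problems in finance, reliability and Bayesian inversion lead to an integral

$$Z=\int e^{F}\,d\gamma,\qquad F(x)=\varepsilon^{-2}\Phi(\varepsilon x),\tag{1}$$

where $\gamma$ is a Gaussian measure, often the law of a Brownian path, and $\varepsilon$ is small. Write $\pi=e^F\gamma/Z$ and $L=\varepsilon^{-2}$. Importance sampling with $N$ draws from $q$ has relative variance $(\rho(q)-1)/N$, where

$$\rho(q)=\int\frac{d\pi}{dq}\,d\pi,\tag{2}$$

and $\rho(q)=\infty$ unless $q$ dominates $\pi$. For $q=\gamma$, this quantity is exponential in $L$ even when $\Phi$ is linear. The choice $q=\pi$ has no variance but is not available.

Douc, Guillin, Marin and Robert [11] stressed that this optimum ignores the cost of constructing $q$, and proposed to learn $q$ by Population Monte Carlo (PMC) [5]. They showed that a suitable update of the weights of $D$ fixed kernels lowers the asymptotic variance at every generation, and they applied it to mixtures of Girsanov drifts. Their analysis fixes the integrand and lets the population grow without bound. It leaves open how far $T$ generations can lower the variance once the population is paid for, and whether other kernels or updating rules could do better.

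We answer both questions for (1), in the worst case over functionals of smoothness $1+a$ whose derivatives can be evaluated. On Wiener space, a population of size $\exp(CL^{\beta_T})$ brings $\rho$ below $\exp(CL^{\beta_T})$ in $T$ generations, where

$$\beta_T=\frac1{3+4(a+a^2+\cdots+a^T)}.$$

No scheme with $\exp(cL^{\beta_T})$ evaluations brings it below $\exp(cL^{\beta_T})$ when $L$ is large. For a Lipschitz gradient ($a=1$), the successive exponents are $1/3,\,1/7,\,1/11,\dots$ Thus each additional generation achieves something that no polynomial increase of the population can replace. Our bounds are uniform in $T$, so they also give the number of generations that are worth running. We count evaluations of the integrand, and make no claim about the remaining computing time.

Earlier work on (1) mostly takes the solution of a variational problem as given. This is the case for optimal drifts [16, 17], mixtures over dominating points [9, 25] and feedback controls [12, 26]. Analyses of adaptive importance sampling such as [2, 24] concern a fixed integrand and a parametric family of proposals. The sample size needed with a given proposal is studied in [1, 7], and the quadrature of Lipschitz functionals with absolute error in [8].

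Two recent complexity results are closer. Vence-Nogueira [27] finds the dimension-free cost of sampling a Lipschitz tilt of a Gaussian measure with unlimited adaptation; in our setting this gives $\exp(O(L))$. Dogariu [10] bounds from below the number of rounds of parallel log-concave samplers in terms of the dimension. We know of no earlier matching bounds on the importance sampling variance as a function of the number of generations. The exponent $\beta_0$ reflects a familiar balance between entropy and small ball probabilities [18], and serves here as a baseline.

Several of our tools are borrowed. Covering the gradients of $F$ is the central idea of nonlinear large deviations [6, 13]. Refining a set of plausible optimizers in batches is standard in global optimization [15, 22], and gradient-driven PMC proposals appear in [14]. Our variance estimate combines covering numbers with local Gaussian suprema, as Mourtada [21] does for the Wills functional. Hiding one vector per round goes back to Nemirovski [23].

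Section 2 sets up the problem and Section 3 states the results. Section 4 describes the algorithm, Section 5 gives the lower bounds, and Section 6 treats diffusions and rare events. The longer proofs are in Section 7.

## 2. POPULATION MONTE CARLO ON A GAUSSIAN SPACE

### 2.1. Monte Carlo setting

Let $\gamma$ be a centered Gaussian measure with full support on a separable Banach space $(E,\|\cdot\|)$. Its Cameron–Martin space is $(H,|\cdot|)$, and $B_E$, $B_H$ are the unit balls. Let $S:E^*\to H$ be the adjoint of the inclusion $H\subset E$. It is injective, and

$$K=\{S\xi:\ \|\xi\|_*\le1\}$$

is a symmetric convex set, bounded in $H$ and in $E$. For $\theta\in H$, the translate $\gamma_\theta$ of $\gamma$ by the *drift* $\theta$ has density $e^{\ell_\theta}$ with respect to $\gamma$, where $\ell_\theta(x)=\langle\theta,x\rangle-|\theta|^2/2$. If $\theta=S\xi$, we take $\langle\theta,x\rangle=\xi(x)$ for every $x\in E$. We refer to [19] for standard facts on Gaussian measures.

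We use two assumptions, with the same constants $b>1/2$ and $C_0$. The first is a small ball estimate:

$$-\log\gamma(\|x\|\le r)\le C_0\,r^{-2/(2b-1)},\qquad 0<r\le1.\tag{A1}$$

The second is that, for every $n\ge1$, some linear map $\Pi_n:E\to\mathbb R^n$ sends $\gamma$ to $\mathcal N(0,I_n)$ and satisfies

$$|\Pi_nx|\le C_0\,n^b\|x\|.\tag{A2}$$

Both hold with $b=1$ for Brownian motion and the uniform norm (Section 6.1).

Fix $a>0$, and set $k=\lceil a\rceil$, $\alpha=a+1-k\in(0,1]$ and $\bar a=\min(a,1)$. We assume that the Fréchet derivatives of $\Phi$ of orders $1,\dots,k$ are bounded by one, and that the last is $\alpha$-Hölder with constant one. With $\lambda=1/\varepsilon\ge2$, this defines the class $\mathcal F$ of functions $F$ such that

$$\|F^{(i)}\|\le\lambda^{2-i}\quad(1\le i\le k),\qquad \|F^{(k)}(x)-F^{(k)}(y)\|\le\lambda^{1-a}\|x-y\|^\alpha.\tag{3}$$

Multiplying the norm of $E$ by a constant preserves (A1) and (A2). Our results therefore hold with any fixed positive bound in place of one. Throughout, $c$ and $C$ are positive constants that depend only on $a$ and $(E,\gamma)$.

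### 2.2. Adaptive schemes and their cost

An *evaluation* at $y\in E$ returns $F(y),F'(y),\dots,F^{(k)}(y)$. For $a\le1$, this is the value and the gradient. A *scheme with $T$ generations* evaluates $T$ successive batches of points and then returns a probability measure $q$ on $E$. Each batch, and $q$ itself, may be any function of the earlier answers and of a random seed. The case $T=\infty$ allows fully sequential evaluations.

The *cost* $\mathfrak C_T(L)$ is the least $N$ for which some scheme with $T$ generations makes at most $N$ evaluations in all and, for every $F\in\mathcal F$, returns $q$ with $\rho(q)\le N$ on an event of probability at least $9/10$. A further $N/\tau^2$ draws then estimate $Z$ with relative standard deviation at most $\tau$.

This covers the generic PMC algorithm of [5, 11], with any kernels and any resampling rule. If the last particles use different proposals, the convexity of $\rho$ bounds their average second moment from below by that of their mixture.

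## 3. THE MINIMUM VARIANCE AFTER $T$ GENERATIONS

Set $s_0=0$, $s_T=a+a^2+\cdots+a^T$ and

$$\beta_T=\frac1{2b+1+4b\,s_T}.\tag{4}$$

The limit $\beta_\infty$ is zero if $a\ge1$, and equals $(1-a)/\{2b(1+a)+1-a\}$ if $a<1$.

**Theorem 3.1.** *Under (A1) and (A2), for all $L\ge4$ and all $T\in\{0,1,\dots,\infty\}$,*

$$cL^{\beta_T}-C\ \le\ \log\mathfrak C_T(L)\ \le\ C\,(L^{\beta_T}+\log L).\tag{5}$$

*The constants do not depend on $T$. The upper bound needs only (A1), and is attained by a PMC algorithm whose proposals are finite mixtures of translates of $\gamma$. The lower bound needs only (A2), and holds even if an evaluation at $y$ reveals the germ of $F$ at $y$.*

**Corollary 3.2.** *Under (A1) and (A2), the following hold as $L\to\infty$.*

*(i) For each fixed finite $T$, $\log\mathfrak C_T(L)\asymp L^{\beta_T}$.*

*(ii) If $a<1$, then $\log\mathfrak C_\infty(L)\asymp L^{\beta_\infty}$. This order is reached if and only if $T\ge\log\log L/\log(1/a)-O(1)$.*

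*(iii) If $a\ge1$, let*

$$T^*=\frac{\log L}{4b\log\log L}\quad(a=1),\qquad T^*=\frac{\log\log L}{\log a}\quad(a>1).$$

*For each fixed $\tau\in(0,1)$, the cost is polynomial in $L$ when $T\ge(1+\tau)T^*$, and superpolynomial when $T\le(1-\tau)T^*$.*

*Proof.* Part (i) is immediate. For (ii), note that $\beta_T-\beta_\infty\asymp a^T$. For (iii), the cost is polynomial exactly when $L^{\beta_T}=O(\log L)$, and we substitute $s_T=T$ if $a=1$ and $s_T\asymp a^T$ if $a>1$. □

The lower bound does not come from the use of variance as a criterion, and other estimators cannot do much better.

**Theorem 3.3.** *Assume (A2), and let $1\le N\le\exp(cL^{\beta_T}-C)$. Consider a scheme with $T$ generations and at most $N$ evaluations.*

*(i) Suppose that it then chooses proposals $q_1,\dots,q_N$, draws independently $x_i\sim q_i$, and returns $\hat Z=N^{-1}\sum_ie^{F(x_i)}(d\gamma/dq_i)(x_i)$. It cannot achieve $\hat Z\ge Z/2$ with probability $1/10$ for every $F\in\mathcal F$.*

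*(ii) If $T\ge1$, no function of its answers and seed lies in $[Z/2,2Z]$ with probability $9/10$ for every $F\in\mathcal F$.*

Our algorithm estimates $Z$ with $T+1$ batches, counting the final draws. By (ii), no method of any kind can reach a given exponent with a saving of more than one batch.

The gain requires proposals that move. Suppose that $D$ proposals are fixed in advance, as in the applications of [11], and that their best mixture has $\rho\le V$ for each $F\in\mathcal F$. Their uniform mixture then has $\rho\le DV$. Hence $\log(DV)\ge cL^{\beta_0}-C$, however the weights are adapted.

## 4. AN OPTIMAL PMC ALGORITHM

We assume (A1) in this section. We may also assume $T\le T_0=\lceil\log L\rceil$, because $L^{\beta_{T_0}}\le CL^{\beta_\infty}$. Define

$$m=L^{\beta_T},\qquad\lambda_t=\lambda m^{-2bs_t},\qquad\delta_0=\lambda,\qquad\delta_{t+1}=\lambda_tm^{-2b}.\tag{6}$$

Both sequences decrease. Since $s_{t+1}=a(1+s_t)$,

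$$\lambda^{1-a}\delta_t^a=\lambda_t,\qquad\lambda_T=m^{b+1/2},\qquad\delta_{T+1}=m^{1/2-b}.\tag{7}$$

These identities explain the exponent. If the gradient is known within $\lambda_{t-1}$, then $e^{Cm}$ particles locate a relevant drift within $\delta_t$. Evaluating them gives the gradient there within $\lambda_t$. A final uncertainty of $m^{b+1/2}$ costs a factor $e^{Cm}$ in variance.

### 4.1. Near-critical drifts

Let $G=SF'$, which takes its values in $\lambda K$. Let $G_y$ be the Taylor polynomial of $G$ of degree $k-1$ at $y$. It is known after one evaluation, and is the constant $G(y)$ if $a\le1$. By (3),

$$G(x)-G_y(x)\in\lambda^{1-a}\|x-y\|^aK,\tag{8}$$

$$\|F'(x)-F'(y)\|_*\le\lambda^{1-\bar a}\|x-y\|^{\bar a}.\tag{9}$$

The critical points of $F(\theta)-|\theta|^2/2$ on $H$ solve $\theta=G(\theta)$. We follow all approximate solutions, namely the sets

$$\mathcal C(\kappa)=\{\theta\in H:\ \theta-G(\theta)\in\kappa K\}\subset(\lambda+\kappa)K.$$

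Say that $A\subset H$ has *width* $R$ if $A-A\subset RK$. The next two lemmas are proved in Sections 7.1 and 7.2.

**Lemma 4.1.** *For every $r>0$, a set of width $R$ can be split into at most $\exp\{C+C(R/r)^{1/b}\}$ pieces of diameter at most $r$ in $H$. It can also be split into at most $\exp\{C+C(R/r)^{1/(2b)}\}$ pieces of diameter at most $r$ in $E$.*

**Lemma 4.2.** *For $F\in\mathcal F$ and $\kappa\ge\lambda_T$, the set $\mathcal C(\kappa)$ is a union of at most $\exp\{C(m+\log L)\}$ sets of width $4\kappa$.*

Lemma 4.2 needs no convexity or nondegeneracy. It is what keeps the population from multiplying at each generation.

### 4.2. The algorithm

The sets $\mathcal C(\kappa)$ are unknown, so we replace them by sets $\mathcal D(\kappa)$ of *plausible drifts*. For $\kappa\ge\lambda$, put $\mathcal D(\kappa)=2\kappa K$. For $\kappa<\lambda$, let $\mathcal D(\kappa)$ consist of the $\theta\in H$ such that some particle $y$ already evaluated satisfies

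$$\lambda^{1-a}\|\theta-y\|^a\le\kappa\qquad\text{and}\qquad\theta-G_y(\theta)\in2\kappa K.$$

By (8), we always have $\mathcal D(\kappa)\subset\mathcal C(3\kappa)$. Put

$$\eta=\min\{1/64,\,2^{-1/\bar a}\},\qquad\Delta=(12\lambda_TK)\cap(\eta\sqrt m\,B_H).$$

The integer $n_0$ and the constant $C_1$ below are fixed in the proofs.

---

**Drift-refining PMC algorithm**

At generation $1\le t\le T$:

a) Choose a maximal subset $\Theta_t$ of $\mathcal D(\lambda_{t-1})$ whose points are more than $\delta_t/2$ apart in $E$.

b) For each $\theta\in\Theta_t$, generate $n_0$ independent particles from $\gamma_\theta$ and evaluate them.

After generation $T$:

c) For each $j\in\{2,4,8,\dots\}$ with $j\le C_1L$, choose a maximal subset $\Theta^j$ of $\mathcal D(j\lambda_T)$ in which no two distinct points differ by an element of $j\Delta$.

d) Return the uniform mixture $q$ of the $\gamma_\theta$ for $\theta\in\{0\}\cup\bigcup_j\Theta^j$. Call $D$ the number of its components.

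---

**Proposition 4.3.** *For a suitable $n_0$, the number of evaluations and $D$ are at most $\exp\{C(m+\log L)\}$. On an event of probability at least $9/10$, the final sets satisfy*

$$\mathcal C(\kappa)\subset\mathcal D(\kappa)\qquad\text{for all }\kappa\ge\lambda_T.\tag{10}$$

*Proof.* By Lemma 4.2, for $\kappa\ge\lambda_T$ the set $\mathcal D(\kappa)$ is covered by $\exp\{C(m+\log L)\}$ sets of width $12\kappa$.

For $\kappa=\lambda_{t-1}$, Lemma 4.1 splits each of these into $e^{Cm}$ pieces of diameter at most $\delta_t/2$ in $E$. A piece contains at most one point of $\Theta_t$. For $\kappa=j\lambda_T$, it splits each into $e^{Cm}$ pieces of diameter at most $j\eta\sqrt m$ in $H$. Two points of such a piece differ by an element of $j\Delta$. This bounds $D$, and it bounds $\sum_t\#\Theta_t$ by a number $n_1\le\exp\{C(m+\log L)\}$.

By (A1) and (7), a draw from $\gamma$ has norm at most $\delta_{T+1}/2$ with probability at least $e^{-Cm}$. Take $n_0=\lceil e^{Cm}\log(10n_1)\rceil$, and draw in advance $n_1$ groups of $n_0$ noise vectors. With probability at least $9/10$, every group contains such a vector. Each point of each $\Theta_t$ then has a particle within $\delta_t/2$.

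On this event, we show by induction that the inclusion in (10) holds for all $\kappa\ge\lambda_t$ after generation $t$. This is clear for $t=0$, and the sets $\mathcal D(\kappa)$ only grow. Let $\lambda_t\le\kappa<\lambda_{t-1}$ and $\theta\in\mathcal C(\kappa)$. Before generation $t$, we have $\theta\in\mathcal C(\lambda_{t-1})\subset\mathcal D(\lambda_{t-1})$. By maximality of $\Theta_t$, some particle $y$ of generation $t$ lies within $\delta_t$ of $\theta$. Now (7) gives $\lambda^{1-a}\|\theta-y\|^a\le\kappa$, and (8) gives $\theta\in\mathcal D(\kappa)$. □

### 4.3. Variance of the final mixture

Put $\delta=\eta\delta_{T+1}$, so that $\lambda_T\delta=\eta m$. We have $\lambda^{1-\bar a}\delta_{T+1}^{\bar a}\le\lambda_T$: this follows from (7) if $a\le1$, and from $\delta_{T+1}\le1\le\lambda_T$ otherwise. For $\|x-y\|=u\delta$, (9) therefore gives

$$\|F'(x)-F'(y)\|_*\le\frac{\lambda_T}2(1+u),\qquad|F(y)-F(x)-F'(x)(y-x)|\le\frac{\eta m}2(1+u^2).\tag{11}$$

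Let $J^*=\sup_{h\in H}\{F(h)-|h|^2/2\}$, which is finite. The next lemma bounds the integrand at every point by the density of a near-critical drift. It includes a penalty that grows with the distance from criticality.

**Lemma 4.4.** *For every $x\in E$, there are a number $u$ with $0\le u\le\|x-G(x)\|/\delta$ and a drift $\theta\in\mathcal C(2\max(1,u)\lambda_T)$ such that*

$$F(x)\le J^*+\ell_\theta(x)+\frac{\eta m}2(1-u^2).\tag{12}$$

*Proof.* The function

$$h\longmapsto\frac{|h|^2}2+\frac{\lambda_T}{2\delta}\|x-G(x)-h\|^2$$

is convex, continuous and coercive on $H$. Let $h$ minimize it, and put $\theta=G(x)+h$ and $u=\|x-\theta\|/\delta$. Comparison with $h=0$ gives the bound on $u$.

The optimality condition says that $h=S\xi$, where $\xi$ is a subgradient of $\lambda_T\|\cdot\|^2/(2\delta)$ at $x-\theta$. Thus

$$\|\xi\|_*=\lambda_Tu,\qquad\xi(x-\theta)=\eta mu^2.$$

By (11), the vector $\theta-G(\theta)=S\xi+G(x)-G(\theta)$ belongs to $\lambda_T\{u+(1+u)/2\}K$. Hence $\theta\in\mathcal C(2\max(1,u)\lambda_T)$.

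By (11) again and the definition of $J^*$,

$$F(x)\le J^*+\frac{|\theta|^2}2+F'(x)(x-\theta)+\frac{\eta m}2(1+u^2).$$

Since $\theta=S(F'(x)+\xi)$, we have $\ell_\theta(x)=|\theta|^2/2+F'(x)(x-\theta)+\eta mu^2$. This yields (12). □

Integrating this bound gives the following result, proved in Section 7.3.

**Proposition 4.5.** *For a suitable $C_1$, property (10) implies $\rho(q)\le D^2e^{Cm}$.*

Propositions 4.3 and 4.5 prove the upper bound in Theorem 3.1. Optimizing the mixture weights afterwards, as in [11], can only lower $\rho$.

## 5. LOWER BOUNDS

All our lower bounds follow from the next proposition, proved in Section 7.4. In it, an evaluation may reveal the germ of $F$.

**Proposition 5.1.** *Assume (A2) and $L^{\beta_T}\ge C$. There are an integer $n\ge cL^{\beta_T}$, a random function $F\in\mathcal F$ and a random set $A\subset E$, taking finitely many values, such that $\pi(A)\ge0.99$ and the following holds. For every deterministic scheme with $T$ generations and at most $N$ evaluations, there is an event $\mathcal E$ with*

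$$\mathbb P(\mathcal E^c)\le N2^{-n},\qquad\mathbb E[q(A)\mathbb I_{\mathcal E}]\le2^{-n}.\tag{13}$$

*If $T\ge1$, there is also a random pair $F^-,F^+\in\mathcal F$, taking finitely many values, whose integrals satisfy $Z^+>4Z^-$. Every such scheme receives the same answers from both with probability at least $1-N2^{-n}$. All these functions are bounded by $L/4$ in absolute value.*

*Proof of Theorem 3.3 and of the lower bound in Theorem 3.1.* When $L^{\beta_T}$ is bounded, there is nothing to prove. Otherwise we fix the seed, apply Proposition 5.1, and then average over the seed.

The Cauchy–Schwarz inequality gives $\rho(q)\ge\pi(A)^2/q(A)$. Hence $\rho(q)\le N$ forces $q(A)\ge0.98/N$. By (13), this has probability at most $3N2^{-n}$. Therefore $\mathfrak C_T(L)\ge0.3\cdot2^n$.

For Theorem 3.3(i), apply (13) to the average of the $q_i$. The probability that some $x_i$ falls in $A$ is at most $2N2^{-n}$. The contribution to $\hat Z$ of the draws outside $A$ has mean at most $Z/100$. Thus $\mathbb P(\hat Z\ge Z/2)\le2N2^{-n}+1/50$.

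For (ii), no single value is within a factor two of both $Z^-$ and $Z^+$. Success on both with probability $9/10$ each requires $N2^{-n}\ge4/5$. □

## 6. APPLICATIONS

### 6.1. Gaussian examples

For Brownian motion in $\mathbb R^p$ on $[0,1]$ with the uniform norm, (A1) holds with $b=1$ [20]. For (A2), let $\Pi_nx$ list the normalized increments $\sqrt n\,(x_{i/n}-x_{(i-1)/n})$ of one coordinate. Then $|\Pi_nx|\le2n\|x\|$. The measures $\gamma_\theta$ are the Girsanov changes by deterministic drifts.

On a Hilbert space, both assumptions hold when the covariance eigenvalues are of order $i^{-2b}$. See [20] for (A1), and take the first $n$ normalized principal components for (A2). The upper bound then also applies to posterior expectations: the self-normalized estimator of a function bounded by one has mean square error at most $4\rho(q)/N$ [1].

For fractional Brownian motion with Hurst index $h$ and the uniform norm, both assumptions hold with $b=h+1/2$. The small ball exponent is $1/h$ [20], the covariance eigenvalues in $L^2$ are of order $i^{-2h-1}$ [4], and the uniform norm dominates the $L^2$ norm.

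### 6.2. Diffusions

Let $dX_t=g(X_t)\,dt+\varepsilon\,dW_t$ on $[0,1]$, where $X_0$ is fixed and $g$ has bounded continuous derivatives of orders $1,\dots,k+1$. Then $X=I(\varepsilon W)$, where

$$I^{-1}(x)_t=x_t-X_0-\int_0^tg(x_s)\,ds.$$

The derivatives of $I^{-1}$ of orders $1,\dots,k+1$ are bounded for the uniform norm. By Gronwall's lemma, so are those of $I$. Composition with either map therefore preserves our smoothness class up to a constant factor.

It follows that Theorems 3.1 and 3.3 hold, with $b=1$, for $\mathbb E\exp\{\varepsilon^{-2}\Psi(X)\}$ with $\Psi$ in that class. By the discrete Gronwall lemma, the upper bound also holds for the linearly interpolated Euler scheme, with constants independent of the step. We do not cover general multiplicative noise, nor the Cox–Ingersoll–Ross model used in [11], whose coefficients are singular at zero.

### 6.3. Rare events

Let $X\sim\gamma$, let $Y$ be an independent standard normal variable, and let $\Phi$ range over the functionals of our class with $1\le\Phi\le2$. The probability

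$$p=\mathbb P\{\varepsilon Y>\Phi(\varepsilon X)\}$$

satisfies $\log(1/p)\asymp L$. Integrating out $Y$ puts $p$ in the form (1), with $\Phi$ replaced by $\varphi_\varepsilon\circ\Phi$, where

$$\varphi_\varepsilon(s)=\varepsilon^2\log\mathbb P(Y>s/\varepsilon)=-\frac{s^2}2+\varepsilon^2\log\left(\frac{\varepsilon}{s\sqrt{2\pi}}\int_0^\infty e^{-v-\varepsilon^2v^2/(2s^2)}\,dv\right).$$

As $\varepsilon\to0$, this tends to $-s^2/2$ in $C^{k+1}([1,2])$. The upper bound therefore applies.

Conversely, the functionals $\Phi_0$ behind Proposition 5.1 satisfy $|\Phi_0|\le1/4$. For small $\varepsilon$ we may take $\Phi=\varphi_\varepsilon^{-1}(\Phi_0-1)$, after rescaling the norm to absorb constants. The lower bounds therefore apply too.

In particular, on Wiener space with $a=1$ and fixed $T$, the optimal cost for these events is

$$\exp\{\Theta((\log1/p)^{1/(4T+3)})\}.$$

## 7. PROOFS

### 7.1. Proof of Lemma 4.1

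Write $\operatorname{cov}(A,B)$ for the least number of translates of $B$ that cover $A$. The first step is the argument of Kuelbs and Li [18]. For a symmetric Borel set $A$, the Cameron–Martin formula and Jensen's inequality give

$$\gamma(h+A)\ge e^{-|h|^2/2}\gamma(A).\tag{14}$$

Let $s\ge1$. By (14) and (A1), every ball of $E$ with radius $s^{1-2b}$ and center in $sB_H$ has measure at least $e^{-Cs^2}$. Hence $sB_H$ contains at most $e^{Cs^2}$ points more than $2s^{1-2b}$ apart. After rescaling, this gives

$$\log\operatorname{cov}(B_H,rB_E)\le C(1+r^{-1/b}),\qquad r>0.$$

The duality theorem of Artstein, Milman and Szarek [3] applies to the inclusion $H\subset E$, whose domain is a Hilbert space. It states that, for universal constants $c$ and $C$,

$$\log\operatorname{cov}(K,rB_H)\le C\log\operatorname{cov}(B_H,crB_E).$$

Thus $\log\operatorname{cov}(K,rB_H)\le C(1+r^{-1/b})$. Finally,

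$$\operatorname{cov}(K,rB_E)\le\operatorname{cov}(K,\sqrt r\,B_H)\operatorname{cov}(B_H,\sqrt r\,B_E),$$

so $\log\operatorname{cov}(K,rB_E)\le C(1+r^{-1/(2b)})$. A set of width $R$ lies in a translate of $RK$, and the lemma follows. □

### 7.2. Proof of Lemma 4.2

Let $A\subset\mathcal C(\kappa)$ have width $R\ge8\kappa$. Define $r$ by $\lambda^{1-\bar a}r^{\bar a}=R/4$, and split $A$ into pieces of diameter at most $r$ in $E$. If $\theta$ and $\theta'$ are in the same piece, (9) gives

$$\theta-\theta'\in G(\theta)-G(\theta')+2\kappa K\subset(R/4+2\kappa)K\subset(R/2)K.$$

Each piece thus has width $R/2$. By Lemma 4.1, the logarithm of the number of pieces is at most

$$C+C(\lambda/R)^{(1-\bar a)/(2b\bar a)}.\tag{15}$$

The set $\mathcal C(\kappa)$ has width $2\lambda+2\kappa$, and $\kappa\ge1$. We apply this step with $R=2^i\cdot8\kappa$ for $i=i_0,i_0-1,\dots,0$, where $i_0\le C\log L$. The resulting pieces have width $4\kappa$.

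If $a\ge1$, each term (15) is bounded, and their sum is at most $C\log L$. If $a<1$, the second terms form a geometric series. Its sum is at most

$$C(\lambda/\lambda_T)^{(1-a)/(2ba)}=Cm^{s_T(1-a)/a}=Cm^{1-a^T}\le Cm.\qquad\square$$

### 7.3. Proof of Proposition 4.5

Let $Q=dq/d\gamma$, so that $\rho(q)=Z^{-2}\int e^{2F}Q^{-1}d\gamma$.

*Step 1: a lower bound on $Z$.* For $h\in H$, the Cameron–Martin formula and (11) give

$$Z\ge e^{F(h)-|h|^2/2-\eta m}\int_{\|z\|\le\delta}e^{F'(h)z-\langle h,z\rangle}\,\gamma(dz).$$

The exponent in the integral is odd in $z$. By Jensen's inequality and (A1), the integral is at least $\gamma(\|z\|\le\delta)\ge e^{-Cm}$. Hence

$$Z\ge e^{J^*-Cm}.\tag{16}$$

*Step 2: distant points.* By Fernique's theorem, $\int e^{c_0\|x\|^2}d\gamma<\infty$ for some $c_0>0$. On $\Omega=\{\|x\|>2\lambda/c_0\}$, we have

$$2F(x)\le2F(0)+2\lambda\|x\|\le2J^*+c_0\|x\|^2.$$

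The component $\theta=0$ gives $Q\ge1/D$. Therefore $\int_\Omega e^{2F}Q^{-1}d\gamma\le CDe^{2J^*}$.

*Step 3: a Gaussian supremum.* Let $\Gamma(x)=\sup_{\theta\in\Delta}\langle\theta,x\rangle$. This is a continuous seminorm, bounded by $12\lambda_T\|x\|$. Each $\langle\theta,\cdot\rangle$ in the supremum has variance at most $\eta^2m$. Gaussian concentration [19] gives, for all real $s$,

$$\int e^{s\Gamma}d\gamma\le\exp\{s\gamma(\Gamma)+s^2\eta^2m/2\}.\tag{17}$$

On the ball $\{\|x\|\le\delta\}$, which has measure at least $e^{-Cm}$, we have $\Gamma\le12\eta m$. Taking $s=-1$ in (17) shows that $\gamma(\Gamma)\le Cm$.

*Step 4: the remaining points.* Let $x\notin\Omega$, and take $u$ and $\theta$ from Lemma 4.4. Let $j$ be the least power of two with $j\ge2\max(1,u)$. Then $u^2\ge j^2/16-1/4$. Also $u\le C\lambda/\delta\le CL$, so $j\le C_1L$ for a suitable $C_1$.

By (10), $\theta\in\mathcal D(j\lambda_T)$. By maximality of $\Theta^j$, some $\theta'\in\Theta^j$ satisfies $\theta-\theta'\in j\Delta$. Consequently

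$$\ell_\theta(x)-\ell_{\theta'}(x)=\langle\theta-\theta',x-\theta'\rangle-\tfrac12|\theta-\theta'|^2\le j\,\Gamma(x-\theta').$$

Inserting this in (12) gives

$$F(x)\le J^*+\eta m-\frac{\eta mj^2}{32}+\ell_{\theta'}(x)+j\,\Gamma(x-\theta').$$

Since $Q\ge e^{\ell_{\theta'}}/D$, every $x\notin\Omega$ satisfies

$$\frac{e^{2F(x)}}{Q(x)}\le De^{2J^*+2\eta m}\sum_je^{-\eta mj^2/16}\sum_{\theta'\in\Theta^j}e^{2j\Gamma(x-\theta')+\ell_{\theta'}(x)}.$$

Each term of the inner sum has integral $\int e^{2j\Gamma}d\gamma$. By (17) and $\eta\le1/64$,

$$\int_{\Omega^c}\frac{e^{2F}}Q\,d\gamma\le D^2e^{2J^*+2\eta m}\sum_{j\ge2}\exp\{m(Cj-\eta j^2/32)\}\le D^2e^{2J^*+Cm}.$$

Together with Step 2 and (16), this proves the proposition. □

### 7.4. Proof of Proposition 5.1

We take $F=f\circ\Pi_n$ with $n=\lfloor c_1m\rfloor\ge1$. Here $m$ is specified in each case below, and $c_1$ is a small constant chosen last. By (A2), $F$ belongs to $\mathcal F$ for small enough $c_1$ provided that

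$$\|f^{(i)}\|\le C\lambda^{2-i}m^{-bi}\quad(1\le i\le k),\qquad[f^{(k)}]_\alpha\le C\lambda^{1-a}m^{-b(1+a)},\tag{18}$$

with $C$ independent of $c_1$. The bracket denotes the Hölder seminorm. Under $\pi$, the vector $\Pi_nx$ has density proportional to $e^{f(y)-|y|^2/2}$.

Let $\mathcal V$ be a maximal subset of the unit ball of $\mathbb R^n$ whose points are at least $1/2$ apart. Comparing volumes gives $\#\mathcal V\ge2^n$. Let $\chi(y)=\chi_0(|y|^2)\in[0,1]$, with $\chi_0$ a fixed smooth function, be equal to one for $|y|\le1/10$ and to zero for $|y|\ge1/5$. Its derivatives have operator norms bounded independently of $n$. Finally, let $\tau\le1/20$ be a small constant.

**First case: $T<\infty$, and $m=L^{\beta_T}$ satisfies $m^{2b\bar a^T}\ge1/\tau$.**

*Construction.* With the notation (6), put $R_{t-1}=m^b\delta_t$ for $0\le t\le T+1$, and $\omega=\lambda^{1-a}m^{-b(1+a)}$. By (7), for $0\le t\le T$,

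$$R_{-1}=m^b\lambda,\qquad R_t=\omega R_{t-1}^a,\qquad R_t/R_{t-1}=m^{-2ba^t}\le\tau,\qquad R_T=\sqrt m.$$

Draw $v_0,\dots,v_T$ independently and uniformly from $\mathcal V$. Set $z_0=0$, $z_{t+1}=z_t+R_tv_t$ and

$$f=\sum_{t=0}^Tf_t,\qquad f_t(y)=R_t\,\langle v_t,y-z_t\rangle\,\chi\!\left(\frac{y-z_t}{R_{t-1}}\right).$$

For $0\le t\le T+1$, let $B_t$ be the closed ball with center $z_t$ and radius $R_{t-1}/5$. The function $f_t$ vanishes outside $B_t$. The ball $B_{t+1}$ lies inside the open ball with center $z_t$ and radius $R_{t-1}/10$, on which $f_t$ is affine. In particular the balls are nested, and all of them contain $z=z_{T+1}$.

*Smoothness.* We have $|f|\le\sum_tR_tR_{t-1}/5\le L/4$ and $|\nabla f|\le C\sum_tR_t\le C\lambda m^{-b}$.

For $2\le i\le k+1$, the derivatives $f_t^{(i)}$ are supported in disjoint annuli, and

$$\|f_t^{(i)}\|\le CR_tR_{t-1}^{1-i}=C\omega R_{t-1}^{a+1-i}.\tag{19}$$

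For $i\le k$, the last exponent is positive. Replacing $R_{t-1}$ by $R_{-1}$ gives the first part of (18).

For $i=k+1$, the exponent is $\alpha-1\le0$, and $|y-z|\le R_{t-1}$ on $B_t$. Hence $\|f^{(k+1)}(y)\|\le C\omega|y-z|^{\alpha-1}$. Its integral along a segment of length $l$ is at most $C\omega l^\alpha$, which gives the second part of (18).

*Location of the mass.* By (19), $\|\nabla^2f\|\le C\tau$, and we choose $\tau$ so that this is at most $1/2$. On $B_{T+1}$, we have $\nabla f=\sum_tR_tv_t=z$. Thus $V(y)=|y|^2/2-f(y)$ is $1/2$-strongly convex and minimal at $z$.

If $Y$ has density proportional to $e^{-V}$, integration by parts gives

$$n=\mathbb E\langle\nabla V(Y),Y-z\rangle\ge\tfrac12\,\mathbb E|Y-z|^2.$$

With $A=\Pi_n^{-1}(B_{T+1})$, it follows that $\pi(A^c)\le50n/m\le1/100$ for small $c_1$.

*One vector per generation.* Consider a simulated run in which generation $t$ is answered according to $f_0+\cdots+f_{t-1}$. If the rules of the scheme become undefined or would exceed $N$ evaluations, stop it with a fixed output.

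In this run, the points of generation $t$ depend only on $v_0,\dots,v_{t-2}$. Given these vectors, the possible balls $B_t$, indexed by $v_{t-1}\in\mathcal V$, are disjoint. Each point of generation $t$ therefore lies in $\Pi_n^{-1}(B_t)$ with conditional probability at most $2^{-n}$.

Let $\mathcal E$ be the event that this never happens, so that $\mathbb P(\mathcal E^c)\le N2^{-n}$. Outside $B_t$, the functions $f$ and $f_0+\cdots+f_{t-1}$ have the same germs. By induction on $t$, the real and simulated runs coincide on $\mathcal E$.

The output of the simulated run does not depend on $v_T$, and the possible sets $A$, indexed by $v_T$, are disjoint. This proves (13).

*The pair.* For $T\ge1$, take

$$f^-=f_0+\cdots+f_{T-1},\qquad f^+=f^-+5\,\chi\!\left(\frac{\cdot-z_T}{R_{T-1}}\right).$$

Since $R_TR_{T-1}\ge m\ge25$, the added term obeys the bounds used for $f_T$, so both functions satisfy (18) and are bounded by $L/4$. The concentration argument with $v_T=0$ shows that the target defined by $f^-$ gives mass at least $0.99$ to the set where this cutoff equals one. Hence $Z^+\ge0.99\,e^5Z^->4Z^-$. On $\mathcal E$, both runs coincide with the simulated one.

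**Second case: $T=\infty$, or $(L^{\beta_T})^{2b\bar a^T}<1/\tau$.**

If $a\ge1$, then $L^{\beta_T}$ is bounded, which the hypothesis excludes. So let $a<1$, and now put $m=L^{\beta_\infty}$. For finite $T$, we have $s_\infty-s_T=a^{T+1}/(1-a)$, and therefore

$$(L^{\beta_T})^{b+1/2+2bs_\infty}=\lambda\,(L^{\beta_T})^{2ba^{T+1}/(1-a)}\le C\lambda=Cm^{b+1/2+2bs_\infty}.$$

Thus $L^{\beta_T}\le Cm$. We also have

$$m^{b+1/2}\le\lambda,\qquad m^{b(1+a)+(1-a)/2}=\lambda^{1-a}.\tag{20}$$

Let $R=20\sqrt n$, draw $v$ uniformly from $\mathcal V$, and set $f(y)=205\,n\,\chi(y/R-v)$. Then $|\nabla f|\le C\sqrt n$ and $\|\nabla^2f\|\le C$, so $[\nabla f]_a\le Cn^{(1-a)/2}$. By (20), condition (18) holds. Also $|f|\le L/4$ for small $c_1$.

By (14), the ball with center $Rv$ and radius $2\sqrt n$ has standard Gaussian measure at least $\frac34e^{-200n}$. Hence $Z\ge\frac34e^{5n}>100$. Let $A$ be the inverse image under $\Pi_n$ of the closed ball with center $Rv$ and radius $R/5$. Since $F=0$ outside $A$, we get $\pi(A^c)\le1/100$.

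The possible sets $A$ are disjoint. Run the scheme on the zero function, and let $\mathcal E$ be the event that none of its points lies in $A$. The real run coincides with this one on $\mathcal E$, so (13) holds whatever the number of generations. The pair $F^-=0$, $F^+=F$ gives the last assertion. □
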